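# Bounded Efficient and Weakly Efficient Sets in Generalized Quasiconvex Vector Minimization beyond the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semistrictly $(S)$-quasiconvex vector problems on the real line that are solvable on compact intervals, Flores-Bazán and Vera characterized nonemptiness and boundedness of the solution set by coercivity and by the triviality of an asymptotic cone. We prove a theorem in $\mathbb R^n$ whose case $n=1$ is theirs. It needs one additional hypothesis, which is automatic on the line, and it uses the intersection of the asymptotic cones of the level sets.

For a closed convex ordering cone with nonempty interior, different from the whole space, we then find the exact range of the characterization. When $n\ge2$, it holds for all continuous semistrictly $(S)$-quasiconvex functions if and only if the cone describes at most two criteria. This is true for both efficiency and weak efficiency. For weak efficiency, the characterization also holds with any number of criteria if the function is cone lower semicontinuous and explicitly $(S)$-quasiconvex.

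**Keywords.** nonconvex vector optimization, semistrict quasiconvexity, efficiency, weak efficiency, asymptotic cone.

**Subject Classification.** 90C26, 90C29.

## 1 Introduction and Formulation of the Problem

Coercivity conditions are the usual way of ensuring that a vector minimization problem on an unbounded set has a nonempty bounded set of solutions. We study when they are also necessary, treating efficiency and weak efficiency together.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $Y$ be a real normed space, and let $F:K\to Y$. We consider the problem

$$\text{find }\bar x\in K:\quad F(y)-F(\bar x)\in S\quad\forall\,y\in K,\tag{1}$$

where, throughout the paper, $S\subseteq Y$ satisfies

$$0\in S,\qquad (Y\setminus S)+(Y\setminus S)\subseteq Y\setminus S.\tag{2}$$

Its solution set is denoted by $E_S$. The letter $P$ always stands for a closed convex cone in $Y$ with $\operatorname{int}P\ne\emptyset$ and $P\neq Y$. We put $l(P)=P\cap(-P)$. The choices

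$$S^E=Y\setminus-(P\setminus l(P)),\qquad S^W=Y\setminus-\operatorname{int}P$$

satisfy (2), and give the efficient and the weakly efficient solutions. We call $m(P)=\operatorname{codim}l(P)$ the *number of criteria*; thus $m(\mathbb R^m_+)=m$.

Write $y\prec x$, and say that $y$ *dominates* $x$, if $F(y)-F(x)\notin S$. By (2), this relation is irreflexive and transitive. Define the level sets
$$S_y=\{x\in K:F(x)-F(y)\in-S\}=\{x\in K:y\not\prec x\},$$
so that $E_S=\bigcap_{y\in K}S_y$. The asymptotic cone of a set $C$ is $C^\infty=\{v:\exists\,t_k\downarrow0,\ \exists\,x_k\in C,\ t_kx_k\to v\}$. We set

$$R_S=\bigcap_{y\in K}\{v:y+\mathbb R_+v\subseteq S_y\},\qquad \widehat R_S=\bigcap_{y\in K}(S_y)^\infty ,$$

and $K_r=\{x\in K:|x|\le r\}$. We are interested in the following assertions:

(a) $\widehat R_S=\{0\}$;

(b) there is $r>0$ such that $K_r\ne\emptyset$ and every point of $K\setminus K_r$ is dominated by a point of $K_r$;

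(c) $E_S$ is nonempty and bounded.

Flores-Bazán and Vera [8, Theorem 3.6] proved that these are equivalent when $n=1$, $S$ is a cone, $F$ is semistrictly $(S)$-quasiconvex, and (1) is solvable on compact intervals. They state (a) with $R_S$. For such functions the two cones agree if $n=1$ or if the sets $S_y$ are closed (Lemma 2.2). For efficiency in the plane they can differ, and then $R_S$ does not serve (Example 3.7).

In higher dimension, (a) implies (b) under cone lower semicontinuity [7], and nonempty compact weakly efficient sets of convex problems are characterized in [3, 4, 7]. Estimates for the asymptotic cones of solution sets appear in [6], and sufficient conditions for nonconvex problems in [5, 10, 14]. Connectedness and unbounded components of solution sets are studied in [11, 12, 16] for problems whose individual criteria are quasiconvex. The hypothesis of [8] is weaker: it constrains only the relation $\prec$, and the individual criteria need not be quasiconvex. We know of no earlier proof that (c) implies (a) in that setting for $n\geq2$.

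Section 2 introduces a hypothesis on chains of level sets and verifies it in several situations, including the real line. Section 3 proves the equivalence under this hypothesis (Theorem 3.2) and establishes the following facts for semistrictly $(S)$-quasiconvex $F$.

- If $m(P)\le2$, then (a), (b), (c) are equivalent for every $n$. Here $F$ is assumed $P$-lower semicontinuous when $S=S^W$, and continuous when $S=S^E$ (Corollary 3.3).
- For $S=S^W$ and any $P$, they are equivalent for every $n$ if $F$ is $P$-lower semicontinuous and explicitly $(S)$-quasiconvex (Corollary 3.4).
- For every $P$ with $m(P)\ge3$, every $n\ge2$, and each of $S^E$ and $S^W$, the equivalence fails for some continuous $F$ (Theorem 3.5).

## 2 Semistrict $(S)$-quasiconvexity and Chains of Level Sets

We write $\operatorname{co}$ and $\operatorname{cl}$ for convex hull and closure, $[x,y]$ and $]x,y[$ for closed and open segments, and $d(x,C)$ for the distance from $x$ to $C$.

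**Definition 2.1** ([5]) The function $F$ is said to be:

(i) *semistrictly $(S)$-quasiconvex* if every $S_y$ is starshaped at $y$, that is, $[x,y]\subseteq S_y$ for all $x\in S_y$;

(ii) *explicitly $(S)$-quasiconvex* if, in addition, $y\prec x$ implies $\xi\prec x$ for all $\xi\in\,]x,y[$.

Recall that $F$ is *$P$-lower semicontinuous* ($P$-lsc) if, for each $x\in K$ and each open $V\ni F(x)$, it maps a neighborhood of $x$ in $K$ into $V+P$. Then $F^{-1}(V)$ is open in $K$ whenever $V$ is open and $V+P=V$. In particular, the sets $S_y$ are closed for $S=S^W$, and $p\circ F$ is lsc for every $p\in Y^*$ that is nonnegative on $P$.

For $S=S^E$ the level sets need not be closed, even if $F$ is linear. We therefore use
$$T_y=\operatorname{cl}S_y,\qquad G=\bigcap_{y\in K}T_y,\qquad D_x=\{y\in K:x\notin T_y\}.$$
Thus $y\in D_x$ means that $y$ dominates all points of $K$ near $x$.

**Lemma 2.2** Let $F$ be semistrictly $(S)$-quasiconvex. Then $T_y$ is starshaped at $y$, and
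$$(S_y)^\infty=\{v:y+\mathbb R_+v\subseteq T_y\}.$$
Hence $\widehat R_S=R_S$ if all $S_y$ are closed or if $n=1$.

*Proof:* Starshapedness passes to the closure. Let $x_k\in S_y$, $t_k\downarrow0$, $t_kx_k\to v$ and $\lambda>0$. For large $k$ the points $y+\lambda t_k(x_k-y)$ lie in $S_y$, and they converge to $y+\lambda v$. The reverse inclusion holds because a set and its closure have the same asymptotic cone. If $n=1$, then $S_y$ is an interval containing $y$, so it contains every ray from $y$ that its closure contains. ∎

**Definition 2.3** A nonempty finite set $Z\subseteq K$ is a *chain* if the sets $T_z$, $z\in Z$, are totally ordered by inclusion.

The first of the next two hypotheses is that of [8].

**Hypothesis (A):** Problem (1) has a solution when $K$ is replaced by any of its nonempty compact convex subsets.

**Hypothesis (B):**

(B1) If $E_S\ne\emptyset$, then $\operatorname{cl}E_S=G$.

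(B2) For every $x\in K$ and $y\in\operatorname{co}D_x$, there are $\tau>0$ and a chain $Z\subseteq D_x$ such that $x+\tau(y-x)\in\operatorname{co}Z$.

The equality in (B1) is known as intersectional closedness [13]. Condition (B2) is used only through the following lemma.

**Lemma 2.4** Let $F$ be semistrictly $(S)$-quasiconvex and let (B2) hold. If $x\in K$ and $y\in\operatorname{co}D_x$, then
$$x\notin[y,w]\quad\forall\,w\in G,\qquad\qquad x\notin y+\mathbb R_+v\quad\forall\,v\in\widehat R_S.$$

*Proof:* By (B2), the point $y'=x+\tau(y-x)$ is a convex combination $\sum_{i=1}^k\lambda_iz_i$, with $\lambda_i>0$, $z_i\in D_x$ and $T_{z_1}\subseteq\dots\subseteq T_{z_k}$.

Let $Q\subseteq T_{z_1}$ be nonempty and convex. Put $Q_0=Q$ and $Q_j=\operatorname{co}(Q_{j-1}\cup\{z_j\})$. The set $Q_j$ is the union of the segments joining $z_j$ to points of $Q_{j-1}$. Since $T_{z_j}$ is starshaped at $z_j$, induction gives $Q_j\subseteq T_{z_j}$. As $x\notin T_{z_k}$, we obtain

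$$x\notin\operatorname{co}(Q\cup\{z_1,\dots,z_k\}).\tag{3}$$

Suppose $x\in[y,w]$ with $w\in G$. Since $x\ne w$, we have $y-x=\sigma(x-w)$ for some $\sigma\ge0$. Then $x=(y'+\tau\sigma w)/(1+\tau\sigma)$, contradicting (3) for $Q=\{w\}$.

Suppose $x=y+\mu v$ with $\mu\ge0$ and $v\in\widehat R_S$. Then
$$x=y'+\tau\mu v=\lambda_1\Big(z_1+\frac{\tau\mu}{\lambda_1}v\Big)+\sum_{i>1}\lambda_iz_i .$$
This contradicts (3) for $Q=z_1+\mathbb R_+v$, which lies in $T_{z_1}$ by Lemma 2.2. ∎

We now verify the hypotheses, beginning with the setting of [8].

**Proposition 2.5** If $n=1$ and $F$ is semistrictly $(S)$-quasiconvex, then (B) holds.

*Proof:* Clearly $\operatorname{cl}E_S\subseteq G$. Let $e\in E_S$ and $x\in G$, $x\neq e$. Each interval $S_y$ contains $e$ and has $x$ in its closure, so it contains $]e,x[$. Hence $x\in\operatorname{cl}E_S$, which proves (B1).

If points $z<x<z'$ both dominated $x$, starshapedness would give $z\prec z'$ and $z'\prec z$, which is impossible. So $D_x$ lies on one side of $x$, and (B2) holds with $Z$ consisting of any single point of $D_x$. ∎

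**Proposition 2.6** Assume that all $S_y$ are closed. Then (A) holds and $E_S=G$. Moreover, (B2) holds if $F$ is explicitly $(S)$-quasiconvex, or if every $D_x$ is convex.

*Proof:* Here $T_y=S_y$, so $E_S=G$ and $D_x=\{y\in K:y\prec x\}$.

The argument for (A) is classical [1]. If (1) had no solution on a nonempty compact set $C$, finitely many open sets $\mathbb R^n\setminus S_{z_i}$ with $z_i\in C$ would cover $C$. Each $z_i$ would be dominated by some $z_j$, so $\prec$ would have a cycle, contrary to (2).

If $D_x$ is convex, (B2) holds with $\tau=1$ and $Z=\{y\}$.

Now let $F$ be explicitly $(S)$-quasiconvex. Let $y=\sum_{i=1}^k\lambda_iz_i$ be a convex combination with $\lambda_i>0$ and $z_i\prec x$. For $\varepsilon>0$ put
$$x_j=\frac{x+\varepsilon\sum_{i\le j}\lambda_iz_i}{1+\varepsilon\sum_{i\le j}\lambda_i}\in K,\qquad j=0,\dots,k.$$
These points tend to $x$ as $\varepsilon\downarrow0$. Since the sets $S_{z_j}$ are closed, we can fix $\varepsilon$ so that $z_j\prec x_{j-1}$ for $j=1,\dots,k$. As $x_j\in\,]x_{j-1},z_j[$, it follows that $x_j\prec x_{j-1}$. By transitivity, $x_k\prec x_0=x$. Finally $x_k=x+\frac{\varepsilon}{1+\varepsilon}(y-x)$, so we may take $Z=\{x_k\}$. ∎

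We turn to two criteria. If $m(P)\le2$, the image of $P$ in $Y/l(P)$ is a half-line or a pointed planar sector. Hence $P=\{u:p_1(u)\ge0,\ p_2(u)\ge0\}$ for some nonzero, possibly equal, $p_1,p_2\in Y^*$. Put $f_i=p_i\circ F$ and $f=(f_1,f_2)$. In $\mathbb R^2$ the symbols $\le$, $<$ and $\max$ are understood componentwise. Then

$$y\prec x\iff\begin{cases}f(y)<f(x)&\text{if }S=S^W,\\ f(y)\le f(x),\ f(y)\ne f(x)&\text{if }S=S^E.\end{cases}$$

In both cases $f(z)\le f(z')$ implies $S_z\subseteq S_{z'}$. So a finite set on which the values of $f$ are pairwise comparable is a chain.

We shall also use an elementary *splitting rule*. If $y\in\operatorname{co}\{u_1,\dots,u_k\}$ and $\xi\in\,]u_i,u_j[$, then one of $u_i,u_j$ can be replaced by $\xi$ so that $y$ stays in the convex hull. This follows from $[u_i,u_j]=[u_i,\xi]\cup[\xi,u_j]$.

**Lemma 2.7** Let $m(P)\le2$ and $S\in\{S^E,S^W\}$. Let $F$ be $P$-lsc and semistrictly $(S)$-quasiconvex.

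(i) If $f(u)$ and $f(u')$ are not comparable for $\le$, there is $\xi\in\,]u,u'[$ with $f(\xi)\le\max\{f(u),f(u')\}$. If $S=S^E$, this holds with $<$ in place of $\le$.

(ii) If $Z\subseteq K$ is finite and $y\in\operatorname{co}Z$, there is a chain $Z'$ such that $y\in\operatorname{co}Z'$ and $f\le\max f(Z)$ on $Z'$.

*Proof:* (i): We may assume $f_1(u)<f_1(u')$ and $f_2(u')<f_2(u)$. Neither point dominates the other, so $[u,u']\subseteq S_u\cap S_{u'}$. The sets
$$M=\{\xi\in[u,u']:f_1(\xi)\le f_1(u)\},\qquad M'=\{\xi\in[u,u']:f_2(\xi)\le f_2(u')\}$$
are closed, with $u\in M\setminus M'$ and $u'\in M'\setminus M$. Any point of $M\cap M'$ lies in $]u,u'[$ and satisfies the strict inequality.

If $M\cap M'=\emptyset$, connectedness gives $\xi\in\,]u,u'[$ with $f_1(\xi)>f_1(u)$ and $f_2(\xi)>f_2(u')$. Since $u\not\prec\xi$ and $u'\not\prec\xi$, we get $f_2(\xi)\le f_2(u)$ and $f_1(\xi)\le f_1(u')$. Both inequalities are strict if $S=S^E$.

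(ii): The set $\Gamma=\{z\in\operatorname{co}Z:f(z)\le\max f(Z)\}$ is compact and contains $Z$. Let $k$ be the least number of points of $\Gamma$ whose convex hull contains $y$. If $k=1$ we are done, so assume $k\geq 2$.

The tuples $(u_1,\dots,u_k)\in\Gamma^k$ whose convex hull contains $y$ form a compact set. By minimality of $k$ and Carathéodory's theorem, each such tuple is affinely independent. Choose one whose simplex has least $(k-1)$-dimensional volume.

No edge $]u_i,u_j[$ meets $\Gamma$, since otherwise the splitting rule would give an admissible simplex of smaller volume. By (i), the values $f(u_i)$ are pairwise comparable. Take $Z'=\{u_1,\dots,u_k\}$. ∎

**Proposition 2.8** Under the assumptions of Lemma 2.7, (A) and (B2) hold. If $S=S^W$, or if $F$ is continuous, then also $E_S=G$.

*Proof:* A minimizer of $f_1+f_2$ on a compact set solves (1) on that set, so (A) holds.

To prove (B2), let $Z\subseteq D_x$ be finite, let $y\in\operatorname{co}Z$, and put $b=\max f(Z)$. If $S=S^W$, then $b<f(x)$ and the level sets are closed. So every $z$ with $f(z)\le b$ belongs to $D_x$, and Lemma 2.7(ii) gives (B2) with $\tau=1$.

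Let $S=S^E$. Then $f\ge b$ on a neighborhood $N$ of $x$ in $K$. We claim that there is a finite set $Z_1\subseteq K$ with

$$y\in\operatorname{co}Z_1,\qquad b':=\max f(Z_1)\le b,\qquad b'\ne f(x).\tag{4}$$

If $b\ne f(x)$, take $Z_1=Z$. If $b=f(x)$, start from the list of points of $Z$. None of them has the value $b$, since they dominate $x$. As long as the maximum of $f$ over the list equals $b$, the list has entries $u,u'$ with
$$f_1(u)<b_1=f_1(u'),\qquad f_2(u')<b_2=f_2(u).$$
By Lemma 2.7(i) and the splitting rule, one of them can be replaced by a point $\xi$ with $f(\xi)<b$. Each replacement reduces the number of entries at which $f<b$ fails. The process therefore stops, and (4) follows.

Now $b'_i<f_i(x)$ for some $i$. Shrinking $N$, we may assume $f_i>b'_i$ on $N$. Every $z$ with $f(z)\le b'$ then dominates all of $N$, so it lies in $D_x$. Lemma 2.7(ii), applied to $Z_1$, gives (B2).

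It remains to prove $G\subseteq E_S$. This is clear for $S=S^W$, so let $S=S^E$, let $F$ be continuous, and take $x\in K\setminus E_S$. We must show $D_x\neq\emptyset$.

Any $z$ with $f(z)<f(x)$ belongs to $D_x$, so assume that no such point exists. Choose $z\prec x$. By symmetry, we may suppose $f_1(z)=f_1(x)$ and $f_2(z)<f_2(x)$. We claim that $z$ minimizes $f_1$ on $K$.

Otherwise there is $y\in K$ with $f_1(y)<f_1(z)$. Then $y\in S_z$, and so $[y,z]\subseteq S_z$. Let $u$ be the point of $[y,z]$ nearest to $y$ with $f_1(u)\ge f_1(z)$. On $]y,u[$ we have $f_1<f_1(x)$, hence $f_2\ge f_2(x)$ by our assumption. Continuity gives $f_2(u)\ge f_2(x)>f_2(z)$. Thus $z\prec u$, contradicting $u\in S_z$. This proves the claim.

Consequently $f_1\ge f_1(z)$ and $f_2>f_2(z)$ near $x$, that is, $z\in D_x$. ∎

**Example 2.9** Proposition 2.8 is not contained in Proposition 2.6. Take $K=\mathbb R^n$, $P=\mathbb R^2_+$ and $S=S^W$. Let $\beta\ge0$ be continuous, with $\{\beta>0\}$ a nonconvex subset of the open unit ball, and put
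$$F(x)=(\max\{|x|-1,0\},\,-\beta(x)).$$
Then $y\prec x$ exactly when $\beta(y)>0$ and $|x|>1$. Each $S_y$ is the closed unit ball or $\mathbb R^n$, so $F$ is semistrictly $(S)$-quasiconvex. However, it is not explicitly $(S)$-quasiconvex, $D_x$ is not convex for $|x|>1$, and the second criterion is not quasiconvex.

## 3 Efficiency and Weak Efficiency in $\mathbb R^n$: the Main Results

The proof in [8] that (c) implies (a) translates a solution along a direction of $R_S$, using the order of the real line. We replace this step by a topological argument. It combines Lemma 2.4 with two standard devices: Browder's selection by a partition of unity [2], and the cut-off of a homotopy used in topological transversality [9].

**Theorem 3.1** Let $F$ be semistrictly $(S)$-quasiconvex and let (B2) hold. Let $O\subseteq K$ be bounded and open in $K$, with boundary $\partial O$ relative to $K$. If $O\cap G\ne\emptyset$ and $\partial O\cap G=\emptyset$, then $G\subseteq O$ and $\widehat R_S=\{0\}$.

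*Proof:* Fix $e\in O\cap G$. Suppose that there exists either $w\in G\setminus O$ or $v\in\widehat R_S\setminus\{0\}$. In both cases $O\ne K$, so the compact set $\partial O$ is nonempty.

Since $\partial O\cap G=\emptyset$, there are $z_1,\dots,z_N\in K$ such that the open sets $\mathbb R^n\setminus T_{z_i}$ cover $\partial O$. Define
$$g(x)=\frac{d(x,\partial O)\,e+\sum_i d(x,T_{z_i})\,z_i}{d(x,\partial O)+\sum_i d(x,T_{z_i})},\qquad x\in K.$$
The map $g:K\to K$ is continuous and bounded, and $g(x)\in\operatorname{co}D_x$ for $x\in\partial O$.

In the first case put $h(x)=w$. In the second put $h(x)=g(x)+\Lambda v$, with $\Lambda>0$ so large that $h(K)\cap O=\emptyset$; here $h(K)\subseteq K$ because $v\in K^\infty$. In both cases $h$ maps $K$ into $K\setminus O$. Let
$$H(x,t)=\begin{cases}(1-t)e+t\,g(x),&0\le t\le1,\\ (2-t)g(x)+(t-1)h(x),&1\le t\le2.\end{cases}$$
This map is continuous, and its values lie in $K_\rho$ for some $\rho$. By Lemma 2.4, $H(x,t)\ne x$ for all $x\in\partial O$ and $t\in[0,2]$. Therefore the compact set
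$$M=\{x\in\operatorname{cl}O:H(x,t)=x\text{ for some }t\in[0,2]\},$$
which contains $e$, is a subset of $O$. So the function
$$\theta(x)=\frac{2\,d(x,K\setminus O)}{d(x,K\setminus O)+d(x,M)}$$
is continuous on $K$, equals $0$ on $K\setminus O$, and equals $2$ on $M$.

By Brouwer's theorem there is $x\in K_\rho$ with $x=H(x,\theta(x))$. If $x\notin O$, then $x=H(x,0)=e\in O$. If $x\in O$, then $x\in M$ and $x=H(x,2)=h(x)\notin O$. Both are impossible. ∎

The next theorem is our main result. By Lemma 2.2 and Proposition 2.5, its case $n=1$ contains [8, Theorem 3.6].

**Theorem 3.2** Let $\emptyset\ne K\subseteq\mathbb R^n$ be closed and convex, and let $S$ satisfy (2). Assume that $F$ is semistrictly $(S)$-quasiconvex and that Hypotheses (A) and (B) hold. Then these conditions are equivalent:

(a) $\widehat R_S=\{0\}$;

(b) there is $r>0$ such that $K_r\neq\emptyset$ and every point of $K\setminus K_r$ is dominated by a point of $K_r$;

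(c) $E_S$ is nonempty and bounded;

(d) $E_S\neq\emptyset$ and $\operatorname{cl}E_S$ has a bounded connected component.

When they hold, $\operatorname{cl}E_S$ is connected.

*Proof:* The first two implications follow the reasoning of [7, 8].

(a) ⇒ (b): If (b) fails, then for each large integer $k$ there is $x_k\in K$ with $|x_k|>k$ and $x_k\in S_y$ for all $y\in K_k$. Any cluster point of $x_k/|x_k|$ is a unit vector lying in $(S_y)^\infty$ for every $y\in K$.

(b) ⇒ (c): Clearly $E_S\subseteq K_r$. By (A), problem (1) on $K_r$ has a solution $\bar x$. If $y\prec\bar x$, then $y\notin K_r$, so some $y'\in K_r$ satisfies $y'\prec y\prec\bar x$. This is impossible, so $\bar x\in E_S$.

(c) ⇒ (d) is obvious.

(d) ⇒ (a): By (B1), $\operatorname{cl}E_S=G$. Let $M$ be a bounded component of $G$, and let $B$ be a closed ball with $M\subseteq\operatorname{int}B$. Then $M$ is a component of the compact set $G\cap B$.

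In a compact metric space, a component is the intersection of the open and closed sets containing it. Hence some set $M'\supseteq M$ is open and closed in $G\cap B$ and misses the boundary of $B$. The set $M'$ is compact, and $G\setminus M'$ is closed. For small $\varepsilon>0$, Theorem 3.1 therefore applies to $O=\{x\in K:d(x,M')<\varepsilon\}$ and gives (a).

Finally, assume (c), so that $G$ is compact. If $G$ were the union of two disjoint nonempty compact sets, a small neighborhood of one of them would contradict Theorem 3.1. ∎

**Corollary 3.3** Let $m(P)\le2$ and let $F$ be semistrictly $(S)$-quasiconvex. Assume that either $S=S^W$ and $F$ is $P$-lsc, or $S=S^E$ and $F$ is continuous. Then $E_S$ is closed, and (a)–(d) are equivalent for every $n$. When they hold, $E_S$ is compact and connected.

*Proof:* Combine Proposition 2.8 with Theorem 3.2. ∎

**Corollary 3.4** Assume that all $S_y$ are closed; this holds for $S=S^W$, with any $P$, if $F$ is $P$-lsc. Suppose that either

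(i) $F$ is explicitly $(S)$-quasiconvex, or

(ii) $F$ is semistrictly $(S)$-quasiconvex and $\{y\in K:y\prec x\}$ is convex for each $x\in K$.

Then $\widehat R_S=R_S$, and (a)–(d) are equivalent for every $n$. When they hold, $E_S$ is compact and connected.

*Proof:* Combine Lemma 2.2, Proposition 2.6 and Theorem 3.2. ∎

We next show that the bound $m(P)\le2$ in Corollary 3.3 cannot be relaxed for any cone, polyhedral or not.

**Theorem 3.5** Fix $n\ge2$, the cone $P$, and $S\in\{S^E,S^W\}$. These statements are equivalent:

(i) for every nonempty closed convex $K\subseteq\mathbb R^n$ and every continuous semistrictly $(S)$-quasiconvex $F:K\to Y$, assertions (a), (b), (c) are equivalent;

(ii) $m(P)\le2$.

*Proof:* (ii) ⇒ (i) follows from Corollary 3.3. Assume now $m(P)\ge3$. We construct problems satisfying (b) and (c), but not (a).

Choose three vectors that are linearly independent modulo $l(P)$, one of them in $\operatorname{int}P$, and let $Y_0$ be their span. Then $Y_0\cap l(P)=\{0\}$. The cone $P_0=P\cap Y_0$ is closed and pointed, and its interior in $Y_0$ is $Y_0\cap\operatorname{int}P$. Write $\partial P_0$ for its boundary in $Y_0$, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$.

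*Case $S=S^E$.* A compact base of $P_0$ has an exposed point. So there are $q\ne0$ and a linear functional $p$ on $Y_0$ with $P_0\cap\ker p=\mathbb R_+q$. Choose $q'\in\ker p$ independent of $q$, and set
$$K=\{se_1+te_2:s\ge0,\ 0\le t\le1\},\qquad F(se_1+te_2)=sq+tq'.$$
Then $y\prec x$ exactly when $x-y$ is a positive multiple of $e_1$. Hence each $S_y$ is starshaped at $y$, $E_S=[0,e_2]$, and (b) holds with $r=1$. But every $S_y$ contains a ray with direction $e_1$, so $e_1\in\widehat R_S$.

*Case $S=S^W$.* A full-dimensional closed convex set is the intersection of its tangent half-spaces, where a hyperplane is called tangent if it is the only supporting hyperplane at some point [15, Theorem 18.8]. Since $P_0$ is pointed, it has two distinct tangent half-spaces $\{p_+\ge0\}$ and $\{p_-\ge0\}$. Let $q_+,q_-\in\partial P_0$ be corresponding points of tangency.

By uniqueness of the supporting planes, $p_+(q_-)>0$ and $p_-(q_+)>0$. Moreover, for $u\in P_0$ and $\beta>0$,

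$$u+\beta q_\pm\in\operatorname{int}P\iff p_\pm(u)>0.\tag{5}$$

Indeed, a functional supporting $P_0$ at $u+\beta q_\pm$ vanishes at both $u$ and $q_\pm$, so it is a multiple of $p_\pm$.

Let $k$ span $\ker p_+\cap\ker p_-$, with its sign chosen so that $-k\notin P_0$. For $a=(a_+,a_-)\in\mathbb R^2_+$ put
$$\ell(a)=\frac{a_+q_-}{p_+(q_-)}+\frac{a_-q_+}{p_-(q_+)},\qquad \varphi(a)=\max\{t\ge0:\ell(a)-tk\in P_0\}.$$
The function $\varphi$ is finite and concave, and $\varphi(0)=0$. It is upper semicontinuous because $P_0$ is closed. It is lower semicontinuous because every finite concave function on a polyhedron is [15, Theorem 10.2]. Thus $\Phi(a)=\ell(a)-\varphi(a)k$ defines a continuous map with
$$\Phi:\mathbb R^2_+\to\partial P_0,\qquad\Phi(0)=0,\qquad p_\pm(\Phi(a))=a_\pm .$$

Take $K=\mathbb R^n$. Let $C_0$ be the closed ball of radius $2$ about the origin, and let $B_\pm$ be the open balls of radius $1/2$ about $\pm e_2$. Set
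$$C_\pm=C_0\cup(\operatorname{cl}B_\pm+\mathbb R_+e_1).$$
Then $C_+\cap C_-=C_0$. Each $C_\pm$ is a union of two closed convex sets containing $B_\pm$, so it is starshaped at every point of $B_\pm$. With $\alpha_\pm(x)=d(x,C_\pm)$ and $\beta_\pm(x)=d(x,\mathbb R^n\setminus B_\pm)$, define the continuous function
$$F(x)=\Phi(\alpha_+(x),\alpha_-(x))-\beta_+(x)q_+-\beta_-(x)q_-.$$
On $B_\pm$ it equals $-\beta_\pm q_\pm$, and elsewhere it takes values in $\partial P_0$. In particular, no value of $F$ lies in $\operatorname{int}P$ or in $-\operatorname{int}P$.

Suppose $y\prec x$, that is, $F(x)-F(y)\in\operatorname{int}P$. Then $F(y)\notin P$ and $F(x)\notin-P$. So $y\in B_+\cup B_-$ and $x\notin B_+\cup B_-$. By (5), a point $y\in B_\pm$ dominates $x$ exactly when $\alpha_\pm(x)>0$. Hence
$$S_y=C_\pm\ \text{ for }y\in B_\pm,\qquad S_y=\mathbb R^n\ \text{ for }y\notin B_+\cup B_- .$$
It follows that $F$ is semistrictly $(S)$-quasiconvex, $E_S=C_0$, and (b) holds with $r=2$. But $e_1\in R_S=\widehat R_S$. ∎

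With three criteria, even the implication (c) ⇒ (b) can fail.

**Example 3.6** Take $P=\mathbb R^3_+$, $S=S^W$ and $K=[0,+\infty)\times[-3,3]$, with coordinates $(s,t)$. Let $a_\pm=(0,\pm3)$, and consider the following subsets of $K$:
$$V_\pm=\{s>1,\ \pm t<-1\},\qquad W_\pm=\{s<1,\ \pm t>2\},\qquad L=\{t=0\}.$$
Put $h(s,t)=\max\{2-|t|,0\}/(1+s)$, and let $\chi_C$ equal $1$ on $C$ and $0$ elsewhere. Define $F$ by the lsc functions
$$\begin{aligned}f_1&=h+3\chi_{V_+}+2\chi_{W_+}-\chi_{\{a_-\}},\\ f_2&=h+3\chi_{V_-}+2\chi_{W_-}-\chi_{\{a_+\}},\\ f_3&=-\chi_{\{a_+,a_-\}}-(1+s)\chi_L .\end{aligned}$$

Points outside $L\cup\{a_+,a_-\}$ maximize $f_3$, so they dominate nothing. From $F(a_+)=(2,-1,-1)$ and $F(a_-)=(-1,2,-1)$ we get $S_{a_\pm}=K\setminus V_\pm$. Away from $a_\pm$ we have $\min\{f_1,f_2\}=h$. For $y\in L$, the inequality $h(x)>h(y)$ also implies $f_3(x)>f_3(y)$, so $S_y=\{h\le h(y)\}$.

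In each case $S_y$ is a union of at most two convex sets containing $y$. Thus $F$ is semistrictly $(S)$-quasiconvex. The solution set $E_S=\{s\le1,\ |t|\ge2\}$ is nonempty, compact and disconnected. Yet (b) fails, since $(s,0)$ is dominated only by the points $(\sigma,0)$ with $\sigma>s$.

The last example explains the form of Corollary 3.3 for efficiency.

**Example 3.7** Take $P=\mathbb R^2_+$ and $S=S^E$.

(i) *The cone $\widehat R_S$ cannot be replaced by $R_S$.* Let $K=[1,+\infty)\times[0,1]$ and $F(s,t)=(s,\ t^2/s-t)$. Both components are convex, so $F$ is explicitly $(S)$-quasiconvex [8, Proposition 2.6].

Since $K^\infty=\mathbb R_+(1,0)$ and $(1,0)\prec(s,0)$ for $s>1$, we have $R_S=\{0\}$. On the other hand, for $\sigma\ge2$ the point $(\sigma,1)$ is the unique minimizer of the second component on $K\cap\{s\le\sigma\}$, so it is efficient. Hence $E_S$ is unbounded and $(1,0)\in\widehat R_S$.

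In particular, the identification of the two cones in [8, Theorems 2.5(b) and 3.2] needs a further assumption when $n\ge2$, such as closedness of the level sets.

(ii) *Continuity cannot be replaced by $P$-lower semicontinuity.* Let $K=[0,+\infty)\times[0,1]$ and
$$f_1(s,t)=\begin{cases}t/(1+s)&\text{if }t>0,\\-1/(1+s)&\text{if }t=0,\end{cases}\qquad f_2(s,t)=-t.$$
Both functions are lsc. A point $(\sigma,0)$ dominates exactly the points $(s,0)$ with $s>\sigma$. A point $y=(\sigma,\tau)$ with $\tau>0$ dominates exactly the points $(s,t)\ne y$ of $K$ with
$$t\le\tau,\qquad t(1+\sigma)\ge\tau(1+s).$$
Thus each $S_y$ is obtained from $K$ by removing open rays issuing from $y$, and $F$ is semistrictly $(S)$-quasiconvex. Here $E_S=\{(0,0)\}$. However, (b) fails, because $(s,1)$ is dominated only by the points $(\sigma,1)$ with $\sigma>s$.
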